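# Safe Presmoothing of the Kaplan-Meier and Nelson-Aalen Estimators at a Fixed Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Presmoothing replaces the censoring indicators by estimates of the conditional probability $p$ of being uncensored. It can lower the mean squared error of the Kaplan-Meier and Nelson-Aalen estimators, but it can also raise it. We fix a time point and consider laws for which, near that point, $p$ lies in a Hölder ball of order $\beta>0$ and is bounded away from 0 and 1, and the observed time has density and survival function bounded above and below. An estimator is called safe if its mean squared error never exceeds that of the classical estimator on this class. We find the exact order of the largest relative gain that a safe estimator can guarantee on the subclass of smoothness $\gamma>\beta$. It is $(b_\beta b_\gamma)^{1/2}(\log n)^{\gamma/(2\gamma+1)}$, where $b_\alpha=n^{-1/(2\alpha+1)}$ is the order of the best uniform gain for known smoothness $\alpha$. Under the Koziol-Green model it is $(b_\beta\log n)^{1/2}$. Pointwise adaptation of the second order term therefore costs a power of $n$, whatever bandwidth selector is used. An explicit nonlinear presmoother, tuned to the two classes, attains the bound.

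**Abbreviated title:** Safe presmoothing.

**Key words and phrases:** Adaptation, censored data, Koziol-Green model, presmoothing, second order efficiency.

## 1 Safe presmoothing for censored data

Consider $n$ independent copies $Z_i=(T_i,\delta_i)$ of $T=Y\wedge C$ and $\delta=1\{Y\le C\}$. The lifetime $Y$ and the censoring time $C$ are independent and positive, with continuous distribution functions $F$ and $G$. Write $P$ for the law of $(T,\delta)$, $H$ for the distribution function of $T$, $\bar H=1-H$ and $p(s)=P(\delta=1\mid T=s)$. The cumulative hazard of $F$ satisfies $d\Lambda=p\,dH/\bar H$. The Nelson-Aalen and Kaplan-Meier estimators are

$$\Lambda_n^{NA}(t)=\sum_{T_{(i)}\le t}\frac{\delta_{[i]}}{n-i+1},\qquad F_n^{KM}(t)=1-\prod_{T_{(i)}\le t}\Big(1-\frac{\delta_{[i]}}{n-i+1}\Big),$$

where $\delta_{[i]}$ is the indicator attached to the order statistic $T_{(i)}$.

Throughout, $t>0$ is fixed, and $(\theta,\hat\theta_n)$ stands for either $(\Lambda(t),\Lambda_n^{NA}(t))$ or $(F(t),F_n^{KM}(t))$. The *gain* of a competitor $\tilde\theta_n$ is

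$$\Gamma_n(\tilde\theta_n,P)=1-\frac{E_P(\tilde\theta_n-\theta)^2}{E_P(\hat\theta_n-\theta)^2}. \tag{1}$$

Presmoothed estimators replace $\delta_{[i]}$ by an estimate of $p(T_{(i)})$. A correct parametric model for $p$ reduces the asymptotic variance (Dikta (1998)), and so gives a gain of constant order. The simplest such model is that of Koziol and Green (1976), in which $p$ is constant (see Cheng and Lin (1987)). Cao, López-de-Ullibarri, Janssen and Veraverbeke (2005) estimate $p$ by a kernel smoother, and obtain a gain of order $n^{-1/3}$ for the linear part of their estimator. Their optimal local bandwidth is infinite when $p$ is constant. In their simulations, which use an integrated error, the plug-in estimator does well near the Koziol-Green model and loses to Nelson-Aalen in one of four designs. Other presmoothers are compared by Jácome, Gijbels and Cao (2008).

This suggests a question. *If an estimator must never lose to the classical one, how much can it still gain when $p$ happens to be very smooth, or constant?*

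We answer it for the Hölder classes defined in Section 2. Put $b_\alpha=n^{-1/(2\alpha+1)}$.

(i) If $p$ is known to have smoothness $\alpha$, the best uniform gain is of order $b_\alpha$.

(ii) Among estimators that never lose at smoothness $\beta$, the best uniform gain at smoothness $\gamma>\beta$ is of exact order $(b_\beta b_\gamma)^{1/2}(\log n)^{\gamma/(2\gamma+1)}$. Up to the logarithm, this is the geometric mean of the two gains in (i).

(iii) Among the same estimators, the best gain in the Koziol-Green model is of exact order $(b_\beta\log n)^{1/2}$. For Lipschitz $p$ this is $n^{-1/6}(\log n)^{1/2}$.

Statement (i) is the benchmark one expects from complete data. The contribution of the paper is (ii), (iii) and their extension to estimators that are allowed a small loss.

Second order gains from smoothing an empirical distribution function go back at least to Reiss (1981). Berg and Politis (2009) treat higher smoothness, censoring and automatic bandwidths. Golubev and Levit (1996a,b) obtained second order minimax and adaptive estimators for complete data under integrated risk; see also Dalalyan, Golubev and Tsybakov (2006) for a shift parameter. In first order pointwise estimation, adaptation costs a logarithm (Lepski (1990), Brown and Low (1996)). Here it costs a power of $n$, and the logarithm in (ii) works in the statistician's favour.

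Doing well on a submodel under a bound on the maximum risk is the problem of Hodges and Lehmann (1952). It was studied in normal and parametric models by Efron and Morris (1971), Bickel (1983, 1984) and Armstrong, Kline and Sun (2024). There the gain is bought with a loss elsewhere. Here it is paid for by the second order gain of presmoothing, so no loss is needed. We know of no earlier result of the form (ii) or (iii), with or without censoring.

Section 2 constructs the estimator. Section 3 shows that no estimator does better in order. Section 4 draws the consequences for bandwidth selection, and Section 5 contains the proofs.

## 2 A safe presmoothed estimator

Fix $0<a<\min(t,1/2)$, $0<\eta<1/2$ and $L>0$, and let $I=[t-a,t+a]$. For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, let $|f|_\alpha$ be the largest of the numbers $\sup_I|f^{(j)}|$, $1\le j\le k$, and of the Hölder constant of order $\alpha-k$ of $f^{(k)}$ on $I$. This seminorm is nondecreasing in $\alpha$. The class $\mathcal P_\alpha$ is defined by the following conditions.

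On the distribution function $H$:

**(H.1)** $\bar H(t+a)\ge\eta$, and on $I$ the function $H$ has a density $h$ with $\eta\le h\le1/\eta$.

On the conditional probability $p$:

**(P.1)** $\eta\le p\le1-\eta$ on $I$, and $|p|_\alpha\le L$.

In $\mathcal P_\infty$ the last requirement is that $p$ be constant on $I$. We put $b_\infty=1$.

On the two smoothness levels and the tolerated loss $\rho_n$:

**(R.1)** $0<\beta<\gamma\le\infty$, and $0\le\rho_n=O(n^{-r})$ for some $r>1/(2\gamma+1)$.

The case of main interest is $\rho_n=0$. Define

$$\nu=b_\beta+\rho_n,\qquad \ell=(n\log n)^{-1/(2\gamma+1)},\qquad R_n=(\nu\ell\log n)^{1/2}=(\nu b_\gamma)^{1/2}(\log n)^{\gamma/(2\gamma+1)}. \tag{2}$$

For $\gamma=\infty$ this means $\ell=1$ and $R_n=(\nu\log n)^{1/2}$. Under (R.1), both $nb_\beta$ and $\ell/\nu$ grow at least like positive powers of $n$. Fix an integer $m\ge0$ with $m+1\ge\beta$, and with $m+1\ge\gamma$ if $\gamma$ is finite.

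### 2.1 Definition of the estimator

For a bandwidth $b\le a$ let $J_b=[t-b,t+b]$. Using only the observations with $T_i\in J_b$, let $\hat p_b$ and $\hat q_b$ be the least squares polynomials of degree at most $m$ for the responses $\delta_i$ and $1\{T_i\le t\}$. Put

$$\hat\xi_i=\big(1\{T_i\le t\}-\hat q_b(T_i)\big)\big(\delta_i-\hat p_b(T_i)\big)1\{T_i\in J_b\}.$$

The normal equations give

$$D_b=\sum_i\hat\xi_i=\sum_{t-b\le T_i\le t}\big(\delta_i-\hat p_b(T_i)\big).$$

Thus $D_b$ is the net number of events that presmoothing on $J_b$ moves across the point $t$. Its studentized version is

$$X_b=D_b\Big/\Big(\sum_i\hat\xi_i^2-D_b^2/n\Big)^{1/2},$$

with $X_b=0$ if the fits are not unique or the denominator vanishes. Apart from the variation of the weights $1/(n-i+1)$ over the window, ordinary presmoothing on $J_b$ subtracts a multiple of $D_b$ from $\Lambda_n^{NA}(t)$. We use instead the bounded functions

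$$\psi_\omega(x)=\int_0^1(1-u)^2e^{\omega^2u^2/2}\,\frac{\sin(\omega ux)}{u}\,du,\qquad\omega\ge1 .$$

For positive constants $\kappa$, $\varepsilon_0$ and $a_0\le a$, let

$$\tilde\theta_n=\hat\theta_n-\frac{\kappa}{\sqrt n}\Big\{\sqrt{b_\beta}\,\psi_1(X_{b_\beta})+\sqrt\nu\,\psi_\omega(X_b)\Big\},\qquad b=\ell\wedge a_0,\quad\omega=\sqrt{\varepsilon_0\log n}. \tag{3}$$

### 2.2 Mean squared error of the estimator

**Theorem 1** *Assume (R.1). The constants $\kappa,\varepsilon_0,a_0$ can be chosen, depending on the classes and on $r$, so that for some $c>0$ and all large $n$ the estimator (3) satisfies*

$$\inf_{P\in\mathcal P_\beta}\Gamma_n(\tilde\theta_n,P)\ge cb_\beta-\rho_n,\qquad\inf_{P\in\mathcal P_\gamma}\Gamma_n(\tilde\theta_n,P)\ge cR_n .$$

These are statements about the exact mean squared error. For $\rho_n=0$, the estimator strictly dominates $\hat\theta_n$ on $\mathcal P_\beta$ for all large $n$.

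**Remark 2** Informally, the first correction in (3) earns a gain of order $b_\beta$ at every law of the class. This pays for a bias of order $(b_\beta/n)^{1/2}$, which is spent on the second correction. That correction uses a much wider window. Its cost is quadratic in its size, whereas its covariance with $\hat\theta_n$ is linear, and this produces the square root. The logarithm comes from the choice of $\psi_\omega$. Its convolution with the standard normal density is increasing, bounded uniformly in $\omega$, and has slope of order $\omega$ at zero.

**Remark 3** The value of $\gamma$ need not be known, at the price of a factor $\log n$. Take $\rho_n=0$ and $\beta<\gamma_0\le m+1$. Average the estimators (3) over the $O(\log n)$ bandwidths $b=2^{-j}a_0$, $j\ge0$, that are at least $\frac12(n\log n)^{-1/(2\gamma_0+1)}$. The gain is concave in the estimator. By inequality (9) below, for large $n$ the average is safe on $\mathcal P_\beta$ and gains at least $cR_n/\log n$ on $\mathcal P_\gamma$, for every $\gamma\in[\gamma_0,m+1]\cup\{\infty\}$. We do not know whether this extra factor is necessary.

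## 3 Mean squared error: the largest safe gain

The converse is local, and it holds even if the censoring distribution is known. Call a law $P_0$ *regular* if $H_0(t+a)<1$ and if $F_0$ and $G_0$ have hazard rates that are positive and infinitely differentiable on $I$.

For a bounded Borel function $v$ on $[0,\infty)$, let $P_0^v$ be the law with censoring distribution $G_0$ and cumulative hazard $d\Lambda=e^v\,d\Lambda_0$. Put $\|v\|_\alpha=\sup|v|+|v|_\alpha$. Let $E_\alpha$ be the Banach space obtained by closing, in this norm, the bounded Borel functions that are infinitely differentiable on $I$. Define

$$\mathcal B_\alpha(P_0,\varepsilon)=\{P_0^v:v\in E_\alpha,\ \|v\|_\alpha\le\varepsilon\},\qquad\mathcal B_\infty(P_0,\varepsilon)=\{P_0\}.$$

In these neighbourhoods $h$, as well as $p$, has smoothness $\alpha$ on $I$.

**Theorem 4** *Assume (R.1). Let $P_0$ be regular and $\varepsilon>0$. There are a constant $C$, not depending on the sequence $(\rho_n)$, and an integer $n_0$ such that the following holds for $n\ge n_0$ and every estimator $\tilde\theta_n$.*

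*(a) $\inf_{P\in\mathcal B_\beta(P_0,\varepsilon)}\Gamma_n(\tilde\theta_n,P)\le Cb_\beta$.*

*(b) If $\Gamma_n(\tilde\theta_n,P)\ge-\rho_n$ for all $P\in\mathcal B_\beta(P_0,\varepsilon)$, then $\inf_{P\in\mathcal B_\gamma(P_0,\varepsilon)}\Gamma_n(\tilde\theta_n,P)\le CR_n$.*

For $\gamma=\infty$, part (b) bounds the gain at the single law $P_0$. It therefore limits what a safe estimator can obtain from any parametric model for $p$ that contains $P_0$.

Combining Theorems 1 and 4 gives the main result. The suprema below are over all estimators, and $\asymp$ means that the ratio stays between two positive constants for large $n$.

**Theorem 5** *Assume (R.1). Then $\sup_{\tilde\theta_n}\inf_{\mathcal P_\beta}\Gamma_n\asymp b_\beta$, and*

$$\sup\Big\{\inf_{P\in\mathcal P_\gamma}\Gamma_n(\tilde\theta_n,P)\ :\ \inf_{P\in\mathcal P_\beta}\Gamma_n(\tilde\theta_n,P)\ge-\rho_n\Big\}\asymp R_n .$$

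*For $\gamma=\infty$ the same holds if $\mathcal P_\infty$ is replaced by the set of its Koziol-Green laws.*

For example, take $\beta=1$, $\gamma=2$ and $\rho_n=0$. Requiring safety reduces the best gain on $\mathcal P_2$ from $n^{-1/5}$ to $n^{-4/15}(\log n)^{2/5}$.

## 4 Consequences for bandwidth selection

Theorem 4 covers presmoothing with any plug-in, bootstrap or cross-validated bandwidth. It also covers parametric presmoothing preceded by a goodness of fit test. For all such rules, a large gain forces a loss elsewhere.

**Corollary 6** *Let $\tilde\theta_n$ be any sequence of estimators.*

*(a) Let $0<\beta<\gamma<\infty$ and $r>1/(2\gamma+1)$. If $\liminf_n b_\gamma^{-1}\inf_{\mathcal P_\gamma}\Gamma_n>0$, then $\inf_{\mathcal P_\beta}\Gamma_n<-n^{-r}$ for all large $n$.*

*(b) Let $P_0$ be regular, $\beta>0$, $\varepsilon>0$ and $0<\tau<1/(4\beta+2)$. If $\Gamma_n(\tilde\theta_n,P_0)\ge n^{-\tau}$ for all large $n$, then for some $c>0$ and all large $n$,*

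$$\inf_{P\in\mathcal B_\beta(P_0,\varepsilon)}\Gamma_n(\tilde\theta_n,P)<-c\,n^{-2\tau}/\log n .$$

The law at which the loss occurs may depend on $n$. Presmoothing is usually analysed at a fixed law, so one might hope to avoid the obstruction in that setting. For finite $\gamma$ this is not possible.

**Corollary 7** *Assume (R.1) with $\gamma<\infty$. Let $P_*$ be regular and $s_n/R_n\to\infty$. Suppose that*

$$\liminf_n\Gamma_n(\tilde\theta_n,P_*^v)/s_n>0\quad\text{for every fixed }v\in E_\gamma .$$

*Then, for all $v$ outside a meagre subset of $E_\beta$, we have $\Gamma_n(\tilde\theta_n,P_*^v)<-\rho_n$ for infinitely many $n$.*

In particular, an estimator that gains $b_\gamma$ at every fixed law of smoothness $\gamma$ loses infinitely often at a generic fixed law of any lower smoothness.

**Remark 8** Our results concern orders of magnitude at one time point. They give no sharp constants, and they do not address integrated squared error. The estimator (3) establishes what is attainable. It need not be monotone in $t$, and we make no claim about its behaviour in small samples.

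## 5 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, on the bandwidth, on $\omega$ or on the law in the class under study. All bounds are for large $n$.

### 5.1 Auxiliary results for the classical estimators

Put $S_n=\sqrt n(\hat\theta_n-\theta)$. For any estimator write $g=\sqrt n(\hat\theta_n-\tilde\theta_n)$. Then $\Gamma_n=\Delta/ES_n^2$, where

$$\Delta=nE(\hat\theta_n-\theta)^2-nE(\tilde\theta_n-\theta)^2=2E[gS_n]-Eg^2. \tag{4}$$

Let $M(s)=1\{T\le s,\delta=1\}-\Lambda(s\wedge T)$ be the martingale of one observation. Define

$$\phi(Z)=\int_0^t\frac{dM}{\bar H},\qquad S_n^0=n^{-1/2}\sum_i\phi(Z_i).$$

Let $c_P=1$ for the Nelson-Aalen estimator and $c_P=1-F(t)$ for the Kaplan-Meier estimator.

**Lemma 9** *Fix $\eta'>0$. Uniformly over laws with $\bar H(t)\ge\eta'$ and $\Lambda(t)\ge\eta'$,*

$$\|S_n-c_PS_n^0\|_2\le Cn^{-1/2},\qquad c_2\le ES_n^2\le C_2,$$

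*for some positive constants $c_2$ and $C_2$.*

**Proof.** Let $K(s)=\#\{i:T_i\ge s\}$ and $\mathbb M=\sum_iM_i$. Let $U\equiv1$ for Nelson-Aalen, and $U(s)=(1-F_n^{KM}(s-))/(1-F(s))$ for Kaplan-Meier. On $\{K(t)>0\}$ we have the standard identity (Gill (1980))

$$\hat\theta_n-\theta=c_P\int_0^tU\,\frac{1\{K>0\}}{K}\,d\mathbb M .$$

The event $\{K(t)=0\}$ has probability at most $(1-\eta')^n$, and on it both sides are $O(\log n)$.

The predictable variation of $\mathbb M$ is $K\,d\Lambda$. Since $K(s)$ is binomial,

$$E\big[K^{-2}1\{K>0\}\big]\le Cn^{-2},\qquad E(K-n\bar H)^4\le Cn^2 .$$

The martingale isometry, applied at each $s\le t$, first gives $E(U(s)-1)^2\le C/n$. It then gives

$$E\Big(\int_0^t\Big(\frac{U1\{K>0\}}{K}-\frac1{n\bar H}\Big)d\mathbb M\Big)^2\le C\int_0^tE\Big[\frac{(K-n\bar H)^2}{n^2K}1\{K>0\}+\frac{(U-1)^2}{n}\Big]d\Lambda\le\frac C{n^2}.$$

This proves the first claim. The second follows because $E\phi^2=\int_0^td\Lambda/\bar H$ is bounded above and below. ∎

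The lemma applies uniformly on $\mathcal P_\beta$ and on each $\mathcal B_\beta(P_0,\varepsilon)$.

### 5.2 Proofs of the results of Section 2

Write $B=e^{\omega^2}$, and let $\zeta$ be standard normal. The device behind $\psi_\omega$ is unbiased estimation of a band-limited function of a normal mean, with bandwidth of order $\sqrt{\log n}$. It was used for a different purpose by Lepski, Nemirovski and Spokoiny (1999).

**Lemma 10** *For $\omega\ge1$ and real $x,\mu$,*

$$E\psi_\omega'(\mu+\zeta)\ge\frac{c\,\omega}{1+\omega^2\mu^2},\qquad|\psi_\omega(x)|\le C+\frac{CB}{1+|x|},\qquad|\psi'_\omega(x)|\le\frac{CB}{1+|x|},$$

*and $|\psi_\omega^{(j)}(x)|\le CB$ for $0\le j\le4$.*

**Proof.** With $k(u)=(1-u)^2e^{\omega^2u^2/2}$ we have $\psi_\omega'(x)=\omega\int_0^1k(u)\cos(\omega ux)\,du$. Hence, with $z=\omega\mu$,

$$E\psi'_\omega(\mu+\zeta)=\omega\int_0^1(1-u)^2\cos(uz)\,du=2\omega\,\frac{z-\sin z}{z^3}.$$

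The last fraction is continuous, positive and equivalent to $z^{-2}$ at infinity. This gives the first bound.

Differentiation under the integral gives $|\psi_\omega^{(j)}|\le\omega^je^{\omega^2/2}\le CB$ for $1\le j\le 4$. One integration by parts gives $|\psi'_\omega(x)|\le CB/|x|$.

Finally, write $k(u)/u=1/u+k_1(u)$, where $|k_1|+|k_1'|\le CB$ on $[0,1]$. The part $1/u$ contributes a sine integral to $\psi_\omega$, which is bounded. The part $k_1$ contributes at most $CB\min(1,1/|x|)$, again by parts. ∎

Let $p_b$ and $q_b$ be the projections of $p$ and $1_{[0,t]}$ on the polynomials of degree at most $m$ in $L^2(J_b,dH)$. Put $f_b=1_{[0,t]}-q_b$ and

$$\xi=f_b(T)\big(\delta-p_b(T)\big)1\{T\in J_b\},\quad\sigma^2=\operatorname{Var}\xi,\quad\mu_b=\frac{\sqrt n\,E\xi}{\sigma},\quad W=\sum_i\frac{\xi_i-E\xi}{\sigma\sqrt n}.$$

**Lemma 11** *There is $a_0\in(0,a]$ such that the following holds for $P\in\mathcal P_\beta$ and $b_\beta\le b\le a_0$.*

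*(a) $|\xi|\le C$, $\sigma^2\asymp b$ and $E[\xi\phi]\asymp b$.*

*(b) If $P\in\mathcal P_\alpha$ with $\beta\le\alpha\le m+1$, then $|\mu_b|\le C\sqrt n\,b^{\alpha+1/2}$. If $P\in\mathcal P_\infty$, then $\mu_b=0$.*

*(c) With probability at least $1-Cn^{-2}$,*

$$|X_b-\mu_b-W|\le C(1+|\mu_b+W|)\frac{\log n}{\sqrt{nb}}.$$

**Proof.** Rescale $J_b$ to $[-1,1]$. By (H.1) and the equivalence of norms on polynomials, the projection is uniformly bounded in the supremum norm. Since a step function is not a polynomial, $\int_{J_b}f_b^2\,dH\asymp b$. Therefore $|\xi|\le C$ and

$$Cb\ge\sigma^2\ge\int_{J_b}f_b^2\,p(1-p)\,dH\ge cb .$$

Taylor's theorem gives $\sup_{J_b}|p-p_b|\le Cb^\alpha$ on $\mathcal P_\alpha$, and $p_b=p$ on $J_b$ for laws in $\mathcal P_\infty$. As $E\xi=\int_{J_b}f_b(p-p_b)\,dH$, part (b) follows.

Next, $\phi=(\delta-p(T))1\{T\le t\}/\bar H(T)+\phi_*(T)$ with $\phi_*$ bounded. Hence

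$$E[\xi\phi]=\int_{J_b}f_b1_{[0,t]}\frac{p(1-p)}{\bar H}\,dH+\int_{J_b}f_b(p-p_b)\phi_*\,dH .$$

On $J_b$ the function $p(1-p)/\bar H$ is within $Cb^{\beta\wedge1}$ of its value at $t$, which is at least $\eta/2$. Also $\int_{J_b}f_b1_{[0,t]}\,dH=\int_{J_b}f_b^2\,dH$. Thus $Cb\ge E[\xi\phi]\ge cb-Cb^{1+(\beta\wedge1)}$, which proves (a) for small $a_0$.

For (c), let $N=nb$, and let $\mathbf z_i$ be the vector with entries $((T_i-t)/b)^j1\{T_i\in J_b\}$, $0\le j\le m$. Put

$$\mathbf S=\sum_i\mathbf z_i\mathbf z_i^\top,\qquad\mathbf u=\sum_i\mathbf z_if_b(T_i),\qquad\mathbf v=\sum_i\mathbf z_i\big(\delta_i-p_b(T_i)\big).$$

Then $E\mathbf u=E\mathbf v=0$, and the eigenvalues of $E\mathbf S$ are of order $N$. Each entry of $\mathbf S,\mathbf u,\mathbf v$, and each of $\sum\xi_i$ and $\sum\xi_i^2$, is a sum of bounded independent terms with total variance $O(N)$. Since $N\ge nb_\beta$, Bernstein's inequality shows that all of them are within $C\sqrt{N\log n}$ of their means, with probability at least $1-Cn^{-2}$.

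On this event, $\hat q_b-q_b$ and $\hat p_b-p_b$ have coefficient vectors $\mathbf S^{-1}\mathbf u$ and $\mathbf S^{-1}\mathbf v$. So they are $O(\sqrt{\log n/N})$ on $J_b$. The window contains $O(N)$ observations, and we obtain

$$D_b=\sum_i\xi_i-\mathbf u^\top\mathbf S^{-1}\mathbf v=\sum_i\xi_i+O(\log n),\qquad\sum_i\hat\xi_i^2-D_b^2/n=n\sigma^2+O(\sqrt{N\log n}).$$

As $n\sigma^2\asymp N$, part (c) follows. ∎

**Lemma 12** *Under the conditions of Lemma 11, for every $\omega\ge1$,*

$$E[\psi_\omega(X_b)S_n]\ge\frac{c\sqrt b\,\omega}{1+\omega^2\mu_b^2}-\frac{CB\log n}{\sqrt n}, \tag{5}$$

$$E\psi_\omega(X_b)^2\le C+\frac{CB^2}{1+\mu_b^2}+\frac{CB^2\log^2n}{nb}. \tag{6}$$

**Proof.** Write $\psi=\psi_\omega$ and $\mu=\mu_b$. On the event of Lemma 11(c), every $x$ between $X_b$ and $\mu+W$ satisfies $1+|x|\ge(1+|\mu+W|)/2$. Use the bound on $\psi'$ on this event and $|\psi|\le CB$ off it. This gives

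$$\|\psi(X_b)-\psi(\mu+W)\|_2\le CB\log n/\sqrt{nb}. \tag{7}$$

Now (6) follows from (7), Lemma 10, $EW^2=1$ and the inequality $1+|\mu|\le(1+|W|)(1+|\mu+W|)$.

For (5), Lemma 9 allows us to replace $S_n$ by $c_PS_n^0$ at a cost of $CB/\sqrt n$, and $c_P\ge\eta$.

Let $\mathcal F$ be the $\sigma$-field that records which observations have $T_i\in J_b$, together with the values of those observations. Both $X_b$ and $W$ are $\mathcal F$-measurable. The variables $E(\phi(Z_i)\mid\mathcal F)$ are independent and centred. They equal $\phi(Z_i)$ if $T_i\in J_b$, and a constant of size $O(b)$ otherwise. Hence $\|E(S_n^0\mid\mathcal F)\|_2\le C\sqrt b$. By (7), replacing $\psi(X_b)$ by $\psi(\mu+W)$ costs at most $CB\log n/\sqrt n$.

Let $W_1=(\xi_1-E\xi)/(\sigma\sqrt n)$ and $W'=W-W_1$, so that $W'$ is independent of $Z_1$. By symmetry, a Taylor expansion in $W_1$, $E\phi=0$ and $EW_1^2=1/n$,

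$$E[\psi(\mu+W)S_n^0]=\sqrt n\,E[\psi(\mu+W'+W_1)\phi(Z_1)]=\frac{E[\xi\phi]}{\sigma}\,E\psi'(\mu+W')+O(B/\sqrt n).$$

Replacing $W'$ by $W$ changes the last expectation by $O(B/\sqrt n)$. Lindeberg's replacement argument and the bound on $\psi^{(4)}$ give

$$|E\psi'(\mu+W)-E\psi'(\mu+\zeta)|\le CB\big(nE|W_1|^3+n^{-1/2}\big)\le CB/\sqrt{nb}.$$

Since $E[\xi\phi]/\sigma\asymp\sqrt b$, the first bound of Lemma 10 proves (5). ∎

**Proof of Theorem 1.** Take $a_0$ from Lemma 11. We allow any $b$ with $(\ell\wedge a_0)/2\le b\le a_0$ in (3). Now $B=n^{\varepsilon_0}$. By (R.1), we can fix $\varepsilon_0$ so small that, uniformly in $b$,

$$B\log n/\sqrt{nb_\beta}\to0,\qquad B^2\omega\sqrt{\nu/b}\to0. \tag{8}$$

Write $g=g_1+g_2$ for the two terms of (3), and take $\kappa\le1$. By (4), $\Delta\ge\Delta_1+\Delta_2$, where $\Delta_j=2E[g_jS_n]-2Eg_j^2$.

At the bandwidth $b_\beta$, Lemma 11(b) gives $|\mu_{b_\beta}|\le C$. Lemma 12 with $\omega=1$ then yields

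$$\Delta_1\ge c_1\kappa b_\beta-C\kappa^2b_\beta-o(b_\beta).$$

For the second term, Lemma 12 and the first limit in (8) yield

$$\Delta_2\ge\frac{c\kappa\sqrt{\nu b}\,\omega}{1+\omega^2\mu_b^2}-\frac{C\kappa^2\nu B^2}{1+\mu_b^2}-C\kappa^2\nu-o(\nu).$$

We have $\omega/(1+\omega^2\mu_b^2)\ge1/\{\omega(1+\mu_b^2)\}$. By the second limit in (8), the second term is therefore at most half of the first in absolute value. So there is $C_1$, not depending on $\kappa$, such that for each fixed $\kappa$ and large $n$,

$$\Delta\ge c_1\kappa b_\beta-C_1\kappa^2(b_\beta+\rho_n)+\frac{c\kappa\sqrt{\nu b}\,\omega}{2(1+\omega^2\mu_b^2)}.$$

Choose $\kappa$ with $C_1\kappa\le c_1/2$ and $C_1\kappa^2\le c_2$. Dividing by $ES_n^2\in[c_2,C_2]$ gives

$$\Gamma_n(\tilde\theta_n,P)\ge cb_\beta-\rho_n+\frac{c\sqrt{\nu b}\,\omega}{1+\omega^2\mu_b^2},\qquad P\in\mathcal P_\beta. \tag{9}$$

This proves the first claim.

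Now take $b=\ell\wedge a_0$ and $P\in\mathcal P_\gamma$. For finite $\gamma$, Lemma 11(b) gives $\omega|\mu_b|\le C\sqrt{n\log n}\,\ell^{\gamma+1/2}=C$. For $\gamma=\infty$ it gives $\mu_b=0$. The last term in (9) is then at least $cR_n$, while $\rho_n=o(R_n)$. ∎

### 5.3 Proofs of the results of Section 3

Projecting an estimator on a bounded interval that contains all values of $\theta$ on $\mathcal B_\beta(P_0,\varepsilon)$ can only increase its gain there. So we may assume $|\tilde\theta_n|\le C$.

We construct a family of laws indexed by a square in the plane. Along horizontal lines it is nearly least favourable, so the integral of the gain along each such line is small. Along antidiagonals the laws are hard to distinguish, so the gain cannot have a narrow peak. The vertical axis, near the origin, lies in the smoother class.

**The family.** Let $\mathcal A$ be the Banach algebra of bounded Borel functions on $[0,t]$ that have $m+1$ continuous derivatives on $[t-a,t]$. The map

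$$\Phi(v)(s)=\frac{\exp\big(\int_0^se^v\,d\Lambda_0\big)}{1-G_0(s)}$$

is smooth from $\mathcal A$ to $\mathcal A$. It equals $1/\bar H(s)$ under $P_0^v$. The equation

$$\frac{d}{dz}u_z=\Phi(u_z),\qquad u_0=0,$$

has a smooth solution in $\mathcal A$ for small real $z$. This is a universal least favourable path in the sense of van der Laan and Gruber (2016). Put $w_z=\int_0^1\Phi(u_{sz})\,ds$, so that $u_z=zw_z$. Both $w_z$ and its derivative $\dot w_z$ in $z$ are bounded in $\mathcal A$ for small $z$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. Put $\chi_1(s)=\chi((s-t)/b_\beta)$. Put $\chi_2(s)=\chi((s-t)/\ell)$ if $\gamma<\infty$, and $\chi_2=0$ if $\gamma=\infty$. Define

$$v_{x,y}=w_{x+y}\,(x\chi_1+y\chi_2)\ \text{ on }[0,t],\qquad v_{x,y}=0\ \text{ on }(t,\infty).$$

Let $P_{x,y}=P_0^{v_{x,y}}$, and let $\Delta(x,y)$ be the quantity (4) at this law. For a small constant $\varepsilon_1\le1$, put

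$$N=n\ell,\qquad A=\varepsilon_1(n\nu)^{-1/2},\qquad d=\varepsilon_1(N\log n)^{-1/2}.$$

Then $A\le\varepsilon_1b_\beta^\beta$, and $d=\varepsilon_1\ell^\gamma$ for finite $\gamma$. Moreover $NA^2=\varepsilon_1^2\ell/\nu$ grows at least like a power of $n$, so $d\le A$.

The function $v_{x,y}$ has $m+1$ continuous derivatives on $I$. By scaling,

$$\|v_{x,y}\|_\beta\le C(|x|+|y|)b_\beta^{-\beta}.$$

In the same way $\|v_{0,y}\|_\gamma\le C|y|\ell^{-\gamma}$ for finite $\gamma$, while $v_{0,y}=0$ for $\gamma=\infty$. We can thus fix $\varepsilon_1$ so that

$$P_{x,y}\in\mathcal B_\beta(P_0,\varepsilon)\ \text{ for }|x|,|y|\le2A,\qquad P_{0,y}\in\mathcal B_\gamma(P_0,\varepsilon)\ \text{ for }|y|\le d. \tag{10}$$

For $v=v_{x,y}$, the likelihood ratio of one observation is

$$\frac{dP_0^v}{dP_0}=\exp\Big\{\delta v(T)-\int_0^T(e^v-1)\,d\Lambda_0\Big\}. \tag{11}$$

The next lemma uses the differential inequality method of Hodges and Lehmann (1951), with the squared cosine weight familiar from Bickel (1981).

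**Lemma 13** *For $|y|\le2A$,*

$$\int_{-2A}^{2A}\Delta(x,y)\cos^2\Big(\frac{\pi x}{4A}\Big)dx\le C\Big\{\frac1{nA}+A(b_\beta+\ell y^2)\Big\}.$$

**Proof.** Write $v=v_{x,y}$. By (11), the score for $x$ under $P_{x,y}$ is $\varsigma=\int_0^t\partial_xv\,dM$. Under the same law, $\phi=\int_0^t\Phi(v)\,dM$.

Put $e=x(1-\chi_1)+y(1-\chi_2)$ on $[0,t]$. Then $v=u_{x+y}-w_{x+y}e$, and

$$\partial_xv-\Phi(v)=\Phi(u_{x+y})-\Phi(v)-\dot w_{x+y}e-w_{x+y}(1-\chi_1).$$

We have

$$\sup|\Phi(u_{x+y})-\Phi(v)|\le C\int_0^t|e|\,d\Lambda_0,\qquad\int_0^t\{e^2+(1-\chi_1)^2\}\,d\Lambda_0\le C(b_\beta+\ell y^2).$$

The martingale isometry gives $E(\phi-\varsigma)^2\le C(b_\beta+\ell y^2)$. Write $c_x$ for $c_P$ at $P_{x,y}$; both $c_x$ and its derivative $c_x'$ are bounded. Since $1/n\le b_\beta$, Lemma 9 gives

$$S_n=c_xn^{-1/2}\sum_i\varsigma(Z_i)+Q,\qquad EQ^2\le C(b_\beta+\ell y^2).$$

Let $\bar g(x)=E_{x,y}\,g$, so that $\bar g'=E[g\sum_i\varsigma(Z_i)]$. Use (4), $2E[gQ]\le\frac12Eg^2+2EQ^2$ and $Eg^2\ge\bar g^2$. This yields

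$$\Delta(x,y)\le2c_xn^{-1/2}\bar g'(x)-\tfrac12\bar g(x)^2+C(b_\beta+\ell y^2).$$

Multiply by $k^2$, where $k(x)=\cos(\pi x/4A)$, and integrate by parts over $[-2A,2A]$. The first two terms contribute

$$\int\Big\{-\frac{2\bar gk}{\sqrt n}(c_x'k+2c_xk')-\frac{(\bar gk)^2}2\Big\}dx\le\frac2n\int(c_x'k+2c_xk')^2dx\le\frac C{nA}.\qquad∎$$

**Lemma 14** *For $|y|\le d$, the function $x\mapsto\Delta(x,y-x)$ on $[-A,A]$ extends to an entire function $f$ with*

$$|f(x+i\tau)|\le Cn^2e^{CN\tau^2},\qquad|x|\le A,\quad|\tau|\le1. \tag{12}$$

**Proof.** On $[0,t]$ we have $v_{x,y-x}=v_{0,y}+xj$, where $j=w_y(\chi_1-\chi_2)$ is bounded and $\int_0^tj^2\,d\Lambda_0\le C\ell$. So (11) is entire in $x$. Replacing $x$ by $x+i\tau$ multiplies its modulus by

$$\exp\Big\{\int_0^{T\wedge t}e^{v_{x,y-x}}\big(1-\cos(\tau j)\big)\,d\Lambda_0\Big\}\le e^{C\ell\tau^2}.$$

Hence the expectation of a bounded statistic $V$ extends to an entire function, of modulus at most $\sup|V|\,e^{CN\tau^2}$ on the rectangle in (12).

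The parameter $\theta$ equals $\int_0^te^v\,d\Lambda_0$ or $1-\exp(-\int_0^te^v\,d\Lambda_0)$. It is also entire, and it is bounded on that rectangle. To finish, use

$$\Delta=nE(\hat\theta_n^2-\tilde\theta_n^2)-2n\theta\,E(\hat\theta_n-\tilde\theta_n)$$

and $0\le\hat\theta_n\le1+\log n$. ∎

**Lemma 15** *Let $f$ be entire, nonnegative on $[-A,A]$, and satisfy (12). Then*

$$f(0)\le\frac Cd\int_{-A}^Af(x)\,\frac{e^{-Nx^2}}{1+x^2/d^2}\,dx+\frac1n .$$

**Proof.** The function $f_1(z)=f(z)e^{-Nz^2}$ satisfies

$$|f_1(x+i\tau)|\le Cn^2\exp(-Nx^2+C_3N\tau^2)$$

on the rectangle in (12), for some constant $C_3$. Put $\tau_0=\sqrt{\log n/N}$ and $\Omega=(C_3+5)N\tau_0$. Then $n^{-1/2}\le\tau_0\le A\le1$ and $\Omega\asymp1/d$.

Let $\mathcal C_+$ and $\mathcal C_-$ be the paths from $-A$ to $A$ along the upper and lower halves of the boundary of $[-A,A]\times[-\tau_0,\tau_0]$. For $\lambda\in[\Omega,2\Omega]$, Cauchy's theorem gives

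$$\int_{-A}^Af_1(x)\frac{\sin\lambda x}{\pi x}\,dx-f(0)=\int_{\mathcal C_+}\frac{f_1(z)e^{i\lambda z}}{2\pi iz}\,dz-\int_{\mathcal C_-}\frac{f_1(z)e^{-i\lambda z}}{2\pi iz}\,dz .$$

On both paths, $|z|\ge n^{-1/2}$ and the numerator is at most $Cn^2\exp(-Nx^2-5N\tau_0|\tau|)$ in modulus. On the horizontal parts this is at most $Cn^{-3}$. The same bound holds on the vertical parts, because $NA^2\ge5\log n$. So the right side is at most $1/n$ in modulus.

Average over $\lambda\in[\Omega,2\Omega]$. The kernel becomes the de la Vallée Poussin kernel

$$\frac{\cos\Omega x-\cos2\Omega x}{\pi\Omega x^2},$$

whose modulus is at most $C\Omega/(1+\Omega^2x^2)$. Since $f\ge0$ on $[-A,A]$, the claim follows. ∎

**Proof of Theorem 4.** For (a), construct the family with $\rho_n=0$ and apply Lemma 13 with $y=0$. This gives

$$\inf_{|x|\le2A}\Delta(x,0)\le C\{(nA^2)^{-1}+b_\beta\}\le Cb_\beta .$$

Now use (10) and Lemma 9.

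For (b), put $\Delta^+=\Delta+C_2\rho_n$. By the hypothesis, (10) and Lemma 9, we have $\Delta^+(x,y)\ge0$ for $|x|,|y|\le2A$. The weight in Lemma 13 is at least $1/2$ on $[-A,A]$. Also $n\nu\ge1$, so that $\ell y^2\le\nu Ny^2$. Hence

$$\int_{-A}^A\Delta^+(x,y)\,dx\le C\Big\{\frac1{nA}+A(\nu+\ell y^2)\Big\}\le C\sqrt{\nu/n}\,(1+Ny^2),\qquad|y|\le2A. \tag{13}$$

By Lemma 14, we may apply Lemma 15 to $x\mapsto\Delta^+(x,y-x)$. Averaging the result over $|y|\le d$ gives

$$\inf_{|y|\le d}\Delta^+(0,y)\le\frac C{d^2}\int_{-d}^d\int_{-A}^A\Delta^+(x,y-x)\,\frac{e^{-Nx^2}}{1+x^2/d^2}\,dx\,dy+\frac1n .$$

Substitute $y'=y-x$. On the domain of integration $|y'|\le|x|+d\le2A$. Since $Nd^2\le1$, it follows that

$$\frac{e^{-Nx^2}}{1+x^2/d^2}\le\frac{C}{(1+Ny'^2)(1+y'^2/d^2)}.$$

The integrand is nonnegative, so we may enlarge the domain to $|x|\le A$, $|y'|\le2A$. Integrating first in $x$ and using (13), we obtain

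$$\inf_{|y|\le d}\Delta^+(0,y)\le\frac{C\sqrt{\nu/n}}{d^2}\int_{-\infty}^\infty\frac{dy'}{1+y'^2/d^2}+\frac1n\le\frac{C\sqrt{\nu/n}}d\le CR_n .$$

Finally, $\Gamma_n(\tilde\theta_n,P_{0,y})\le\Delta^+(0,y)/c_2$, and these laws lie in $\mathcal B_\gamma(P_0,\varepsilon)$ by (10). The sequence $(\rho_n)$ has affected only how large $n$ must be. ∎

**Proof of Theorem 5.** Theorem 1 gives both lower bounds; for the first, take $\rho_n=0$.

For the upper bounds, choose $H_0$ with density $1/2$ on $I$ and with $H_0(t-a)<1-a-\eta$. Let $1-F_0=1-G_0=\bar H_0^{1/2}$. This is a regular Koziol-Green law with $p_0\equiv1/2$, and it satisfies the inequalities in (H.1) and (P.1) strictly.

Under $P_0^v$ we have $p=e^v/(1+e^v)$, so $|p|_\alpha\le C\|v\|_\alpha$ when $\|v\|_\alpha\le1$. On $I$, the functions $p$, $h$ and $\bar H$ change by at most $C\sup|v|$. Hence $\mathcal B_\alpha(P_0,\varepsilon)\subset\mathcal P_\alpha$ for $\alpha\in\{\beta,\gamma\}$ and small $\varepsilon$. Now apply Theorem 4. ∎

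### 5.4 Proofs of the results of Section 4

**Proof of Corollary 6.** For (a), apply Theorem 5 with $\rho_n=n^{-r}$, and note that $R_n=o(b_\gamma)$.

For (b), apply Theorem 4(b) with $\gamma=\infty$ and $\rho_n=cn^{-2\tau}/\log n$. For large $n$ we have $b_\beta\le\rho_n$, so $CR_n\le C\sqrt{2c}\,n^{-\tau}$. This is less than $n^{-\tau}$ if $c$ is small. The hypothesis of Theorem 4(b) must therefore fail. ∎

**Proof of Corollary 7.** It suffices to work in each open set $\{v:\sup|v|<k\}$, $k=1,2,\dots$. There we project $\tilde\theta_n$ on a bounded interval containing the range of $\theta$. This preserves the hypothesis and can only enlarge the set that we must show to be meagre. By Scheffé's lemma, $v\mapsto\Gamma_n(\tilde\theta_n,P_*^v)$ is now continuous in the supremum norm.

Suppose that the set of $v\in E_\beta$ with $\Gamma_n\ge-\rho_n$ for all large $n$ is not meagre. Then, for some $j$, the relatively closed set

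$$\{v:\Gamma_n\ge-\rho_n\text{ for all }n\ge j\}$$

contains a nonempty open subset $O$ of $E_\beta$.

The set $O\cap E_\gamma$ is nonempty and open in $E_\gamma$. By hypothesis, it is covered by the relatively closed sets

$$\{v:\Gamma_n\ge s_n/j'\text{ for all }n\ge j'\},\qquad j'=1,2,\dots$$

By Baire's theorem, one of them has an interior point $v_0\in O\cap E_\gamma$. By density, we may take $v_0$ infinitely differentiable on $I$.

Then $P_0=P_*^{v_0}$ is regular. For some $\varepsilon>0$ and all large $n$, we have $\Gamma_n\ge-\rho_n$ on $\mathcal B_\beta(P_0,\varepsilon)$ and $\Gamma_n\ge s_n/j'$ on $\mathcal B_\gamma(P_0,\varepsilon)$. This contradicts Theorem 4(b), because $s_n/R_n\to\infty$. ∎
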